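# Optimal Topological Entropy Bounds for Switched Linear Systems with Solvable Lie Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switched linear systems whose finitely many matrices generate a solvable Lie algebra. We give a formula for the largest topological entropy compatible with given matrices and given asymptotic times of activation. It is an upper bound for every switching signal. It becomes an equality after pieces of arbitrarily small total length are inserted into the signal. It is also an equality almost surely when the modes recur with bounded gaps and the dwell times are independent, with uniformly bounded values and densities.

We then find the optimal bound in terms of the signal and the real parts of the ordered eigenvalues. It is a maximum over interlacing arrays of times, and for each signal it equals the entropy of real triangular systems with generic off-diagonal entries. Finally, we obtain in closed form the optimal bound in terms of upper and lower average exponents.

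## 1. Introduction

Topological entropy is the exponential rate at which the trajectories of a system become distinguishable at finite precision [1, 4]. In control theory it is tied to the data rates needed for stabilization and estimation [8, 9]. For a linear time-invariant system it is the sum of the positive real parts of the eigenvalues. For a switched linear system, eigenvalues are informative only under structural assumptions. A natural assumption, familiar from stability theory [6], is that the matrices generate a solvable Lie algebra, so that they can be triangularized simultaneously.

Schmidt [10] began the study of entropy in this setting. His main result, Proposition 5.3 of that thesis, states that under subexponential switching

$$h(A_\sigma)\le n\mathfrak h_1^++(n-1)\mathfrak h_2^++\dots+\mathfrak h_n^+,\tag{1.1}$$

where $\mathfrak h_i$ is an upper average of the $i$-th diagonal entry. This inequality needs a further hypothesis when the averages fail to converge, as Example 5.1 shows.

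Yang, Schmidt, Liberzon and Hespanha [13, 15, 16] later found an exact formula for commuting matrices. For triangular matrices they obtained upper bounds depending on the eigenvalues, their order, and the times of activation. With $\eta_i(t)$ the integral of the real part of the $i$-th diagonal entry and $\eta_0=0$, their principal bound has the form

$$h(A_\sigma)\le\limsup_{T\to\infty}\frac1T\sum_{i=1}^n(n+1-i)\max_{t\le T}\big(\eta_i(t)-\eta_{i-1}(t)\big).\tag{1.2}$$

(We quote (1.2) from memory, in our notation. It is rederived in §5, and no proof depends on it.) This is the closest earlier work. In related directions, Vicinansa and Liberzon [12] expressed entropy through Lyapunov exponents for Lyapunov regular systems. Berger and Jungers [3] computed the worst case over all signals by a joint spectral radius on the exterior algebra. Yang and Liberzon [14] bounded the entropy of nonlinear time-varying cascades by $n$ times the positive part of the largest asymptotic matrix measure of a diagonal block.

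We determine the best possible upper bound in the solvable case for three kinds of data. None of the bounds assumes regularity or restricts the rate of switching.

First, suppose that the matrices and the times of activation are known. From the matrices we extract a finite list of sequences of eigenvalue sums, and we maximize the growth accumulated along such a sequence. The resulting rate is exactly the largest entropy among signals with the same asymptotic times of activation. For the random dwell times described in the abstract, it is almost surely the entropy itself (Theorem 4.1).

Second, suppose that only the functions $\eta_i$ are known. The right side of (1.2) involves $n(n+1)/2$ times, each chosen independently. We show that these times may be required to *interlace*. The resulting bound cannot be lowered for any signal, since it is the exact entropy of real triangular systems whose off-diagonal entries avoid an algebraic hypersurface (Theorem 5.1).

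Third, suppose that only the upper and lower limits $\overline{\mathfrak h}_i$, $\underline{\mathfrak h}_i$ of $\eta_i(t)/t$ are known. Then the optimal replacement for (1.1) is

$$h(A_\sigma)\le\sum_{m=1}^n\Big(\overline{\mathfrak h}_m+\sum_{i<m}(\overline{\mathfrak h}_i-\underline{\mathfrak h}_i)\Big)^+\tag{1.3}$$

(Theorem 5.2). Thus each exponent is counted once, and only its oscillation is counted repeatedly.

The paper is organized as follows. Definitions are collected in §2. In §3 we express the entropy of any switched linear system through determinants. In §4 we prove the formula for solvable Lie algebras, and in §5 we derive the two eigenvalue bounds and give examples.

## 2. Entropy Preliminaries

Consider the system

$$\dot x=A_{\sigma(t)}x,\qquad A_1,\dots,A_k\in M_n(\mathbb R),\tag{2.1}$$

where the switching signal $\sigma:[0,\infty)\to\{1,\dots,k\}$ is measurable. Let $\Phi(t,s)$ be its transition matrix, and put

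$$\|x\|_T:=\max_{t\in[0,T]}\|\Phi(t,0)x\|_\infty.$$

Fix a compact set $K\subset\mathbb R^n$ with nonempty interior. A subset of $K$ is *$(T,\varepsilon)$-spanning* if every point of $K$ is at $\|\cdot\|_T$-distance less than $\varepsilon$ from one of its points. It is *$(T,\varepsilon)$-separated* if its points are at mutual distance at least $\varepsilon$. With $s(T,\varepsilon)$ the least cardinality of a spanning set, the entropy is

$$h(A_\sigma):=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac1T\log s(T,\varepsilon).$$

The *time of activation* $\tau_j(t)$ is the measure of $\{s\in[0,t]:\sigma(s)=j\}$. We write $\tau=(\tau_1,\dots,\tau_k)$ and $\mu\cdot\tau=\sum_j\mu^j\tau_j$ for $\mu\in\mathbb C^k$. We also write $x^+=\max\{x,0\}$.

From §4 on, the Lie algebra generated by $A_1,\dots,A_k$ is solvable. By Lie's theorem [11], there is then a basis $v_1,\dots,v_n$ of $\mathbb C^n$ in which every $A_j$ is upper triangular. We fix such a basis and denote the diagonal entries of $A_j$ by $a_1^j,\dots,a_n^j$. Set $a_i:=(a_i^1,\dots,a_i^k)$ and

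$$\eta_i(t):=\operatorname{Re}a_i\cdot\tau(t),\qquad \overline{\mathfrak h}_i:=\limsup_{t\to\infty}\frac{\eta_i(t)}t,\qquad\underline{\mathfrak h}_i:=\liminf_{t\to\infty}\frac{\eta_i(t)}t.$$

By convention $a_0=0$ and $\eta_0=0$. The functions $\tau_j$ and $\eta_i$ are Lipschitz. The letters $c$ and $C$ denote positive constants independent of the time horizon.

## 3. General Switched Linear Systems

### 3.1 Entropy and Determinants

Call the covectors $e_i^\top\Phi(t,0)$, for $1\le i\le n$ and $t\in[0,T]$, the *rows up to time $T$*. Let $D(T)$ be the largest modulus of a determinant formed from $n$ such rows, possibly taken at different times. The function $D$ is nondecreasing, and $D\ge1$.

The following combines Bowen's volume argument [4] with the maximal determinant argument of Auerbach's lemma.

**Proposition 3.1.** *For every system (2.1),* $\ h(A_\sigma)=\limsup_{T\to\infty}\frac1T\log D(T)$.

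*Proof.* Let $M$ be a matrix of rows attaining $D(T)$. By Cramer's rule and maximality, every row up to time $T$ is a combination of the rows of $M$ with coefficients in $[-1,1]$. Hence

$$\|Mx\|_\infty\le\|x\|_T\le n\|Mx\|_\infty.$$

The ball $B=\{x:\|x\|_T<\varepsilon\}$ therefore has volume between $(2\varepsilon/n)^n/D(T)$ and $(2\varepsilon)^n/D(T)$.

The translates of $B$ by a spanning set cover $K$, so $s(T,\varepsilon)\ge c_\varepsilon D(T)$. The translates of $\frac12B$ by a separated set are disjoint and lie in the $\varepsilon$-neighborhood of $K$ for $\|\cdot\|_\infty$. A maximal separated set is spanning, so $s(T,\varepsilon)\le C_\varepsilon D(T)$. ∎

### 3.2 The Exterior Algebra

Let $W=\bigoplus_{m=0}^n\Lambda^m\mathbb C^n$, with standard basis $e_I$, $I\subset\{1,\dots,n\}$. For an operator $X$ on $W$, let $|X|$ be the largest modulus of its entries in this basis.

For a matrix $A$ and a covector $\ell$, define operators that vanish on $\Lambda^0\mathbb C^n$ and satisfy

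$$\hat A(x_1\wedge\dots\wedge x_m)=\sum_p x_1\wedge\dots\wedge Ax_p\wedge\dots\wedge x_m,$$

$$\iota_\ell(x_1\wedge\dots\wedge x_m)=\sum_p(-1)^{p-1}\ell(x_p)\,x_1\wedge\dots\wedge x_{p-1}\wedge x_{p+1}\wedge\dots\wedge x_m.$$

The operators $\iota_i:=\iota_{e_i^\top}$ will be called *contractions*. Let $\hat\Phi(t,s)$ act by applying $\Phi(t,s)$ to every factor of a wedge product. It is the transition operator of $\dot w=\hat A_\sigma w$, and

$$\iota_\ell\,\hat\Phi(t,s)=\hat\Phi(t,s)\,\iota_{\ell\Phi(t,s)}.\tag{3.1}$$

An *observation product* on $[0,T]$ is an operator

$$\Psi=\hat\Phi(T,t_m)\,\iota_{i_m}\,\hat\Phi(t_m,t_{m-1})\cdots\iota_{i_1}\,\hat\Phi(t_1,0),\qquad 0\le t_1\le\dots\le t_m\le T.$$

We allow $m=0$. The product vanishes if $m>n$.

**Lemma 3.1.** *$D(T)$ is the maximum of $|\Psi|$ over the observation products on $[0,T]$.*

*Proof.* Let $\omega=e_1\wedge\dots\wedge e_n$. Up to sign, $e_I$ is obtained from $\omega$ by applying the $\iota_i$ with $i\notin I$. Up to sign, the $e_{I'}$-coefficient of a vector is obtained by applying the $\iota_i$ with $i\in I'$ and taking the component of degree zero.

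By (3.1), each entry of $\Psi$ is therefore, up to sign, the degree zero component of $\iota_{\ell_p}\cdots\iota_{\ell_1}\omega$ for some rows $\ell_1,\dots,\ell_p$ up to time $T$. This component is $\det(\ell_1;\dots;\ell_n)$ if $p=n$, and zero otherwise. Conversely, each such determinant arises in this way once its rows are ordered by time. ∎

## 4. Switched Linear Systems with Solvable Lie Algebra

### 4.1 General Lower Bound

We first observe that off-diagonal entries never reduce entropy. Put

$$H_0(\sigma):=\limsup_{T\to\infty}\frac1T\sum_{i=1}^n\max_{t\in[0,T]}\eta_i(t).$$

For diagonal matrices, Proposition 3.1 gives $h(A_\sigma)=H_0(\sigma)$, which is the formula of [15, 16].

**Proposition 4.1.** *If the Lie algebra is solvable, then $h(A_\sigma)\ge H_0(\sigma)$ for every signal.*

*Proof.* Let $V$ have columns $v_1,\dots,v_n$, and let $t_i$ maximize $\eta_i$ on $[0,T]$. Form the matrix whose $i$-th row is the $i$-th row of $V^{-1}\Phi(t_i,0)V$. It is upper triangular, and its determinant has modulus $\exp\sum_i\eta_i(t_i)$. By multilinearity this modulus is at most $CD(T)$. Now apply Proposition 3.1. ∎

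### 4.2 Weights and Chains

For $I\subset\{1,\dots,n\}$ let $n_i(I):=\#\{m\in I:m\ge i\}$. Define a partial order by declaring $I'\preceq I$ when $n_i(I')\le n_i(I)$ for all $i$. Since $\sum_in_i(I)=\sum_{m\in I}m$, a strictly decreasing sequence of subsets has at most

$$d:=n(n+1)/2$$

steps. Let $v_I$ be the wedge product of the $v_i$ with $i\in I$, in increasing order. The vectors $a_I:=\sum_{i\in I}a_i\in\mathbb C^k$ are called *weights*.

Let $\mathcal B$ be the unital complex algebra generated by $\hat A_1,\dots,\hat A_k$ and $\iota_1,\dots,\iota_n$. Both $\hat A_jv_I-a_I^jv_I$ and $\iota_iv_I$ are combinations of vectors $v_{I'}$ with $I'\prec I$. Consequently, in the basis $(v_I)$,

$$X_{I'I}=0\quad\text{unless }I'\preceq I\qquad(X\in\mathcal B).\tag{4.1}$$

The map $X\mapsto X_{II}$ is thus an algebra homomorphism. It depends only on the weight $\mu=a_I$, and we denote it by $\chi_\mu$. We have $\chi_\mu(\hat A_j)=\mu^j$ and $\chi_\mu(\iota_i)=0$. By (4.1), the ideal $J:=\bigcap_\mu\ker\chi_\mu$ satisfies $J^{d+1}=0$.

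Picard iteration shows that $\hat\Phi(t,s)\in\mathcal B$. Applying $\chi_\mu$ to its differential equation gives

$$\chi_\mu(\hat\Phi(t,s))=e^{\mu\cdot(\tau(t)-\tau(s))}.\tag{4.2}$$

Choose $\xi\in\mathbb R^k$ such that distinct weights $\mu$ give distinct numbers $\mu\cdot\xi$. This excludes only finitely many proper subspaces. Let $P_\mu$ be the spectral projection of $\sum_j\xi_j\hat A_j$ onto its generalized eigenspace for $\mu\cdot\xi$. These projections sum to the identity and annihilate one another. Each $P_\mu$ is obtained by evaluating at $\sum_j\xi_j\hat A_j$ a polynomial that equals $1$ at $\mu\cdot\xi$ and $0$ at the other eigenvalues. Hence $P_\mu\in\mathcal B$ and $\chi_\nu(P_\mu)=\delta_{\mu\nu}$, and so

$$X-\sum_\mu\chi_\mu(X)P_\mu\in J\qquad(X\in\mathcal B).\tag{4.3}$$

**Definition 4.1.** A *chain* is a sequence of weights $(\mu_0,\dots,\mu_r)$, $r\ge0$, with consecutive terms distinct, such that

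$$P_{\mu_r}Z_rP_{\mu_{r-1}}\cdots Z_1P_{\mu_0}\ne0\quad\text{for some }Z_1,\dots,Z_r\in\mathcal B.\tag{4.4}$$

Its *value* at times $0=u_0\le u_1\le\dots\le u_{r+1}=T$ is

$$\sum_{i=0}^r\operatorname{Re}\mu_i\cdot\big(\tau(u_{i+1})-\tau(u_i)\big).$$

Let $F_\sigma(T)$ be the largest value over all chains and all such times, and put

$$H(\sigma):=\limsup_{T\to\infty}\frac{F_\sigma(T)}T.$$

For $\mu\ne\nu$ we have $P_\mu\mathcal BP_\nu\subset J$, so $r\le d$. There are therefore finitely many chains. They do not depend on the signal, and they can be listed by letting the $Z_i$ run through a basis of $\mathcal B$.

Changing the times $u_i$, or the function $\tau$, by at most $\delta$ changes a value by at most $C\delta$. In particular, if $\sigma'$ has times of activation $\tau'$, then

$$\tau'(t)-\tau(t)=o(t)\quad\Longrightarrow\quad H(\sigma')=H(\sigma).\tag{4.5}$$

### 4.3 The Entropy Formula

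**Theorem 4.1.** *Suppose that $A_1,\dots,A_k$ generate a solvable Lie algebra.*

*(a) Every signal satisfies $h(A_\sigma)\le H(\sigma)$.*

*(b) Let $\sigma$ be any signal and let $\varepsilon>0$. One can insert into $\sigma$ a locally finite sequence of constant pieces, of total length at most $\varepsilon$, so that the resulting signal $\sigma'$ satisfies*

$$\sup_{t,j}|\tau_j'(t)-\tau_j(t)|\le\varepsilon\qquad\text{and}\qquad h(A_{\sigma'})=H(\sigma).$$

*(c) Let $j_1,j_2,\dots$ be a fixed sequence of modes such that, for some $L$, any $L$ consecutive terms include all modes. Let $s_1,s_2,\dots$ be independent random variables with values in $[0,M]$ and densities bounded by $M$, for some $M$. If $\sigma$ runs mode $j_1$ for time $s_1$, then mode $j_2$ for time $s_2$, and so on, then $h(A_\sigma)=H(\sigma)$ almost surely.*

Parts (a) and (b), together with (4.5), say that

$$H(\sigma)=\max\{h(A_{\sigma'}):\ \tau'(t)-\tau(t)=o(t)\}.$$

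In particular, $H$ does not depend on the choice of $\xi$. The dwell times in (c) need not be identically distributed, so the averages $\tau_j(t)/t$ need not converge.

The difficulty in (b) and (c) is that the contribution of the best chain may be cancelled by other terms. Our first lemma isolates that contribution exactly.

**Lemma 4.1.** *For every chain $(\mu_0,\dots,\mu_r)$ there are $Z_0,\dots,Z_{r+1}\in\mathcal B$ and $E\ne0$ such that*

$$Z_{r+1}X_rZ_r\cdots Z_1X_0Z_0=\Big(\prod_{i=0}^r\chi_{\mu_i}(X_i)\Big)E\qquad\text{for all }X_0,\dots,X_r\in\mathcal B.$$

*Proof.* Put $J^0=\mathcal B$. Consider all choices of integers $m_i\ge0$ and elements $Z_i'\in J^{m_i}$, for $0\le i\le r+1$, such that

$$E:=Z'_{r+1}P_{\mu_r}Z'_r\cdots Z_1'P_{\mu_0}Z'_0\ne0.$$

Such choices exist by (4.4), and they all satisfy $\sum m_i\le d$. Fix one for which $\sum m_i$ is largest. Set $Z_0=Z_0'$ and $Z_{i+1}=Z'_{i+1}P_{\mu_i}$.

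By (4.3), $P_{\mu_i}X_i=\chi_{\mu_i}(X_i)P_{\mu_i}+P_{\mu_i}R_i$ for some $R_i\in J$. Substitute this into the left side of the asserted identity and expand. The term containing no $R_i$ is the right side. Every other term is a multiple of a product of the same form as $E$, in which at least one $Z_i'$ is replaced by $R_iZ_i'\in J^{m_i+1}$. Such a product vanishes by maximality. ∎

Next we realize the operators $Z_i$ by short pieces of signal. Using small perturbations to attain a growth rate is in the spirit of Millionshchikov's rotation method [7]. Here, however, the matrices are fixed and only the signal may change.

Choose $m_*\ge1$ such that the words of length at most $m_*$ in the generators span $\mathcal B$. Given $L\ge k$, put $N=Lm_*$. A *probe* is a piece of signal consisting of $N$ successive intervals, with modes $j_1,\dots,j_N$ and durations $s_1,\dots,s_N\ge0$, such that each of the $m_*$ successive blocks of $L$ modes includes all modes.

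**Lemma 4.2.** *Fix a chain $(\mu_0,\dots,\mu_r)$ and the modes of $r$ probes. There are $c>0$ and a finite-dimensional space $\mathcal F$ of analytic functions $\mathbb R^{rN}\to\mathbb C$, normed by $\|f\|=\max_{[0,1]^{rN}}|f|$, with the following property.*

*Let $\pi_0,\dots,\pi_r$ be any finite pieces of signal, possibly empty, with vectors of activation times $\theta_0,\dots,\theta_r$. Then there is $f\in\mathcal F$ with $\|f\|=1$ such that, for all probe durations $s\in[0,\infty)^{rN}$, the concatenation*

$$\pi_0,\ \text{probe }1,\ \pi_1,\ \dots,\ \text{probe }r,\ \pi_r,$$

*of total length $T$, satisfies*

$$D(T)\ge c\,|f(s)|\exp\sum_{i=0}^r\operatorname{Re}\mu_i\cdot\theta_i.$$

*Proof.* For a single probe, consider the finitely many functions

$$Q(s)=Y_Ne^{s_N\hat A_{j_N}}Y_{N-1}\cdots Y_1e^{s_1\hat A_{j_1}}Y_0,$$

where each $Y_p$ is a product, possibly empty, of at most $n$ contractions.

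We claim that their values on $[0,1]^N$ span $\mathcal B$. The span is closed, so it contains all partial derivatives of these functions at $s=0$. Every nonzero word of length at most $m_*$ is such a derivative. To obtain it, select the $p$-th letter of the form $\hat A_j$, counted from the right, in the $p$-th block, and differentiate once in the corresponding duration. Place the contractions of the word in the intervening and outer factors $Y$. This proves the claim.

Write each of the operators $Z_1,\dots,Z_r$ of Lemma 4.1 as a fixed linear combination of such values for the corresponding probe. Let $X_i\in\mathcal B$ be the transition operator across $\pi_i$. Lemma 4.1 and (4.2) give

$$|E|\exp\sum_i\operatorname{Re}\mu_i\cdot\theta_i\le C\max\big|X_rQ_r(s^r)X_{r-1}\cdots Q_1(s^1)X_0\big|.$$

The maximum is over the functions $Q_i$ belonging to probe $i$ and over $s^i\in[0,1]^N$. The constant $C$ does not depend on the pieces $\pi_i$.

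Choose functions $Q_i$ and a matrix entry attaining the maximum. Let $g(s)$ be that entry, as a function of $s=(s^1,\dots,s^r)$. Then $\|g\|\ge c\exp\sum_i\operatorname{Re}\mu_i\cdot\theta_i$, with $c=|E|/C$.

Let $\mathcal F$ be the span of all products $q_1(s^1)\cdots q_r(s^r)$, where $q_i$ is an entry of one of the functions belonging to probe $i$. For $r=0$ take $\mathcal F=\mathbb C$. This space is finite-dimensional, does not depend on the pieces, and contains $g$. For nonnegative $s$, the number $g(s)$ is an entry of an observation product of the concatenated signal. Hence $D(T)\ge|g(s)|$ by Lemma 3.1, and we take $f=g/\|g\|$. ∎

**Lemma 4.3.** *Let $\mathcal F$ be as in Lemma 4.2, and let $f$ range over its unit sphere. For every $\rho>0$,*

$$\inf_f\max_{[0,\rho]^{rN}}|f|>0\qquad\text{and}\qquad\lim_{\delta\to0}\ \sup_f\ \operatorname{vol}\{s\in[0,\rho]^{rN}:|f(s)|<\delta\}=0.$$

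*Proof.* The zero set of a nonzero analytic function has measure zero. Thus the maximum modulus on $[0,\rho]^{rN}$ is a norm on $\mathcal F$, and the first assertion follows from equivalence of norms.

If the second fails, there are $\kappa>0$, numbers $\delta_p\to0$ and unit vectors $f_p$ for which the indicated sets have volume at least $\kappa$. A subsequence of $(f_p)$ converges uniformly on the cube to a unit vector $f$. For every $\delta>0$, the part of the cube where $|f|\le\delta$ then has volume at least $\kappa$. Hence $f$ vanishes on a set of positive measure, a contradiction. ∎

*Proof of Theorem 4.1.* **(a)** By (4.3), $\hat A_j=\sum_\mu\mu^jP_\mu+N_j$ with $N_j\in J$. The switched system formed by the first summands has transition operator

$$\Theta(t,s)=\sum_\mu e^{\mu\cdot(\tau(t)-\tau(s))}P_\mu.$$

Since $J^{d+1}=0$, iterated variation of constants terminates:

$$\hat\Phi(t,s)=\Theta(t,s)+\sum_{m=1}^d\ \int_{s\le u_1\le\dots\le u_m\le t}\Theta(t,u_m)N_{\sigma(u_m)}\Theta(u_m,u_{m-1})\cdots N_{\sigma(u_1)}\Theta(u_1,s)\,du.$$

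Substitute this into a nonzero observation product $\Psi$ on $[0,T]$, and expand each $\Theta$. We obtain a bounded number of terms. Each is an integral, over at most $d$ variables in $[0,T]$, of an expression

$$\exp\Big(\sum_{i=0}^r\mu_i\cdot\big(\tau(u_{i+1})-\tau(u_i)\big)\Big)\,P_{\mu_r}Z_rP_{\mu_{r-1}}\cdots Z_1P_{\mu_0}.$$

Here $0=u_0\le\dots\le u_{r+1}=T$, and each $Z_i$ is a contraction or one of the $N_j$. All $Z_i$ lie in $J$, so only $r\le d$ contributes, and the operator factors range over a finite set.

If the operator factor is nonzero, then merging equal consecutive weights produces a chain, and the real part of the exponent is a value of that chain. Therefore

$$|\Psi|\le C(1+T)^de^{F_\sigma(T)}.$$

Lemma 3.1 and Proposition 3.1 now give (a).

**(b)** Write $H=H(\sigma)$. We use probes with $L=k$ whose modes run cyclically. Inserting a piece of length $\ell$, and delaying the rest of the signal, changes each $\tau_j(t)$ by at most $\ell$. By (4.5), finitely many insertions leave $H$ unchanged.

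Start with $\sigma_0=\sigma$ and $T_0=0$, and suppose that $\sigma_{m-1}$ and $T_{m-1}$ have been constructed. There are arbitrarily large $T>T_{m-1}+1$ with $F_{\sigma_{m-1}}(T)\ge(H-1/m)T$. For such a $T$, take a chain and times $u_i$ attaining $F_{\sigma_{m-1}}(T)$. For $1\le i\le r$, replace $u_i$ by $\max\{u_i,T_{m-1}\}$. This lowers the value by at most $CT_{m-1}$.

Cut $\sigma_{m-1}|_{[0,T]}$ at these times into pieces $\pi_0,\dots,\pi_r$, and insert a probe at each cut. Call the new signal $\sigma_m$. Apply Lemma 4.2 and the first assertion of Lemma 4.3, with $\rho=2^{-m}\varepsilon/(dN)$. They show that the durations can be chosen with sum at most $2^{-m}\varepsilon$ and with

$$\log D_{\sigma_m}(T+\varepsilon)\ge(H-1/m)T-C_m.$$

The constant $C_m$ is independent of $T$, because there are finitely many chains. Take $T$ so large that $T_m:=T+\varepsilon$ satisfies

$$\log D_{\sigma_m}(T_m)\ge(H-2/m)T_m.\tag{4.6}$$

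The signals $\sigma_m$ and $\sigma_{m-1}$ agree on $[0,T_{m-1})$, and $T_m\to\infty$. Hence there is a signal $\sigma'$ that agrees with $\sigma_m$ on $[0,T_m)$ for every $m$. The insertions are locally finite and have total length at most $\varepsilon$, so $|\tau_j'-\tau_j|\le\varepsilon$. Inequality (4.6) gives $h(A_{\sigma'})\ge H$. Part (a) and (4.5) give the reverse inequality.

**(c)** Let $\bar\sigma$ be the deterministic signal with modes $j_m$ and dwell times $\mathbb Es_m$, and let $\bar\tau$ be its times of activation. The assumptions imply $1/(2M)\le\mathbb Es_m\le M$. Put $S_m=s_1+\dots+s_m$ and $\bar S_m=\mathbb ES_m$. By the strong law for uniformly bounded independent variables, almost surely

$$S_m=\bar S_m+o(m),\qquad\tau(S_m)=\bar\tau(\bar S_m)+o(m).\tag{4.7}$$

It follows that $\tau(t)-\bar\tau(t)=o(t)$, and hence $H(\sigma)=H(\bar\sigma)$, almost surely.

Choose $T_p\to\infty$ with $F_{\bar\sigma}(T_p)/T_p\to H(\bar\sigma)$. For each $p$ take an optimal chain and optimal times $u_i$ for $\bar\sigma$, and define the deterministic indices

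$$m_i=iN+\min\{m\ge0:\bar S_m\ge u_i\},\qquad1\le i\le r+1.$$

Then $m_{i+1}\ge m_i+N$ and $|\bar S_{m_i}-u_i|\le C$. For $1\le i\le r$, the dwell intervals of $\sigma$ numbered $m_i+1,\dots,m_i+N$ form a probe.

Put $T_p'=S_{m_{r+1}}$. Let $\pi_0,\dots,\pi_r$ be the pieces of $\sigma|_{[0,T_p']}$ outside the probes, and let $V_p=\sum_i\operatorname{Re}\mu_i\cdot\theta_i$ as in Lemma 4.2. By (4.7), almost surely

$$T_p'=T_p+o(T_p),\qquad V_p=F_{\bar\sigma}(T_p)+o(T_p).\tag{4.8}$$

Only finitely many chains and lists of probe modes occur. So there are finitely many spaces $\mathcal F$, and one constant $c$ serves in Lemma 4.2 for all $p$. Consider the event

$$\mathcal E_p=\{D(T_p')\ge c\,T_p^{-1}e^{V_p}\}.$$

Condition on the dwell times outside the probes. This fixes the pieces $\pi_i$, and hence the function $f$ of Lemma 4.2. The probe durations still have joint density at most $M^{rN}$ on $[0,M]^{rN}$. Thus

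$$\mathbb P(\mathcal E_p^c)\le M^{rN}\sup_f\operatorname{vol}\{s\in[0,M]^{rN}:|f(s)|<1/T_p\},$$

which tends to zero by Lemma 4.3. Almost surely, then, infinitely many $\mathcal E_p$ occur. By (4.8) and Proposition 3.1, $h(A_\sigma)\ge H(\bar\sigma)=H(\sigma)$ almost surely. Part (a) completes the proof. ∎

## 5. Bounds in Terms of Eigenvalues

### 5.1 Prescribed Diagonal Entries

The list of chains depends on the off-diagonal entries of the matrices. We now remove this dependence.

**Definition 5.1.** A *pattern* in $[0,T]$ is an array of times $t_{i,l}\in[0,T]$, for $1\le i\le n$ and $1\le l\le n+1-i$, whose rows interlace:

$$t_{i,l}\ge t_{i+1,l}\ge t_{i,l+1}.$$

Entries outside the stated range are read as $0$. These are the real Gelfand–Tsetlin patterns. The *value* of a pattern is

$$\sum_{i=1}^n\sum_{l=1}^{n+1-i}(\eta_i-\eta_{i-1})(t_{i,l})=\sum_{i=1}^n\sum_{l=1}^{n+1-i}\big(\eta_i(t_{i,l})-\eta_i(t_{i+1,l})\big).\tag{5.1}$$

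Let $G(T)$ be the largest value of a pattern in $[0,T]$, and put $H_\triangle(\sigma):=\limsup_{T\to\infty}G(T)/T$.

**Theorem 5.1.** *(a) If $A_1,\dots,A_k$ generate a solvable Lie algebra, then every signal satisfies*

$$H_0(\sigma)\le h(A_\sigma)\le H(\sigma)\le H_\triangle(\sigma).$$

*(b) Fix a signal and real numbers $a_i^j$. Consider the real upper triangular matrices $A_j$ with these diagonal entries, and let $b\in\mathbb R^{kn(n-1)/2}$ collect their entries above the diagonal. There is a nonzero polynomial $g$ of degree at most $n(n-1)/2$, depending on the signal and the $a_i^j$, such that*

$$h(A_\sigma)=H_\triangle(\sigma)\qquad\text{whenever }g(b)\ne0.$$

*The same equality holds whenever all the $A_j$ are bidiagonal with positive superdiagonal entries.*

Dropping the interlacing conditions on the left side of (5.1) gives (1.2). Part (b) shows that no bound depending only on the signal and the real parts of the ordered eigenvalues can be smaller than $H_\triangle$.

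For (b) we use a classical identity from the theory of Chebyshev systems (see [5]). We include its short proof.

**Lemma 5.1.** *Let $w_1,\dots,w_n$ be positive, measurable and locally bounded. Put $\varphi_1=w_1$ and*

$$\varphi_m(t)=w_1(t)\int_0^tw_2(s_2)\int_0^{s_2}w_3(s_3)\cdots\int_0^{s_{m-1}}w_m(s_m)\,ds_m\cdots ds_2.$$

*For $t_{1,1}\ge\dots\ge t_{1,n}\ge0$,*

$$\det\big(\varphi_m(t_{1,l})\big)_{l,m}=\pm\int\prod_{i,l}w_i(t_{i,l})\prod_{i\ge2,\,l}dt_{i,l},$$

*where the integral is over the patterns with this first row, and the sign depends only on $n$.*

*Proof.* The case $n=1$ is immediate. For $n>1$, factor $w_1(t_{1,l})$ out of row $l$. Then subtract row $l+1$ from row $l$, successively for $l=1,\dots,n-1$. The first column becomes $(0,\dots,0,1)^\top$. The complementary minor has entries

$$\int_{t_{1,l+1}}^{t_{1,l}}\tilde\varphi_m(t_{2,l})\,dt_{2,l},\qquad 1\le l,m\le n-1,$$

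where the $\tilde\varphi_m$ are built in the same way from $w_2,\dots,w_n$. Take the integrals outside by multilinearity and apply induction. ∎

*Proof of Theorem 5.1.* **(a)** By Proposition 4.1 and Theorem 4.1, it suffices to show that $F_\sigma(T)\le G(T)$.

Take a chain and a nonzero product (4.4). Replace each $P_{\mu_p}$ by $P_{\mu_p}^{d+1}$, which leaves the product unchanged. In the basis $(v_I)$, expand a nonzero entry of this product as a sum of products of entries, and select a nonzero term. By (4.1), the subsets indexing this term form a nonincreasing sequence, which has at most $d$ strict steps. Hence one of the $d+1$ factors coming from $P_{\mu_p}$ is a diagonal entry, at some subset $I_p$. Since that entry is nonzero, $a_{I_p}=\mu_p$. Moreover, $I_0\succeq\dots\succeq I_r$.

Given times $u_p$ for the chain, put $I(t)=I_p$ on $[u_p,u_{p+1})$. Let $t_{i,l}$ be the length of the initial interval

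$$\{t\in[0,T):n_i(I(t))\ge l\}.$$

We have $n_{i+1}\le n_i\le n_{i+1}+1$ and $n_i\le n+1-i$, so these numbers form a pattern. Since $a_I=\sum_in_i(I)(a_i-a_{i-1})$, the value of the chain is

$$\int_0^T\sum_in_i(I(t))\operatorname{Re}\big(a_i^{\sigma(t)}-a_{i-1}^{\sigma(t)}\big)\,dt=\sum_{i,l}(\eta_i-\eta_{i-1})(t_{i,l})\le G(T).$$

**(b)** Suppose first that the matrices are bidiagonal, with superdiagonal entries $b_{i-1,i}^j>0$. Put

$$w_1=e^{\eta_1},\qquad w_i=b_{i-1,i}^{\sigma}\,e^{\eta_i-\eta_{i-1}}\quad(i\ge2).$$

The variables $z_i=e^{-\eta_i}x_i$ satisfy $\dot z_i=w_{i+1}z_{i+1}$ for $i<n$, and $\dot z_n=0$. Thus the first row of $\Phi(t,0)$ is $(\varphi_1(t),\dots,\varphi_n(t))$.

Take a pattern attaining $G(T)$ and shift its entries to

$$t'_{i,l}=t_{i,l}+2n+1-i-2l.$$

This is a pattern in $[0,T+2n]$ in which every interlacing inequality between entries has slack at least $1$. Keep its first row fixed and move each other entry by at most $1/2$. The resulting arrays are patterns, and they fill a set of volume $1$. On this set the integrand of Lemma 5.1 is at least $e^{G(T)-C}$, because the $\eta_i$ are Lipschitz. The integrand is positive everywhere, so

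$$D(T+2n)\ge\big|\det\big(\Phi_{1m}(t'_{1,l},0)\big)_{l,m}\big|\ge e^{G(T)-C}.\tag{5.2}$$

Together with Proposition 3.1 and part (a), this proves equality in the bidiagonal case.

Now let $b$ be arbitrary. By variation of constants, $\Phi_{1m}(t,0)$ is a polynomial in $b$ of degree at most $m-1$. Choose $T_p\to\infty$ with $G(T_p)/T_p\to H_\triangle(\sigma)$. Let $g_p(b)$ be the determinant in (5.2) for $T=T_p$. The times in this determinant do not depend on $b$, so $g_p$ is a polynomial of degree at most $n(n-1)/2$.

Fix a norm on the finite-dimensional space of such polynomials. Evaluating at the bidiagonal system with all superdiagonal entries equal to $1$, we see from (5.2) that $\|g_p\|\ge ce^{G(T_p)}$. Along a subsequence, $g_p/\|g_p\|$ converges to a nonzero polynomial $g$. If $g(b)\ne0$, then for all large $p$ in this subsequence,

$$D(T_p+2n)\ge|g_p(b)|\ge\tfrac c2\,|g(b)|\,e^{G(T_p)}.$$

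Hence $h(A_\sigma)\ge H_\triangle(\sigma)$, and part (a) gives equality. ∎

**Example 5.1.** Let $\sigma=2$ on $[3^m,3^{m+1})$ for even $m\ge0$, and let $\sigma=1$ elsewhere. Take

$$A_1=\begin{pmatrix}-3&1\\0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$

Then $\eta_2=0$ and $\eta_1\le0$. Moreover, $\eta_1(3^m)$ equals $-2\cdot3^m-1$ for even $m$ and $-1$ for odd $m$. A pattern has value $\eta_1(t_{1,1})-\eta_1(t_{2,1})+\eta_1(t_{1,2})$, so

$$G(T)=\max_{0\le s\le t\le T}\big(\eta_1(t)-\eta_1(s)\big).$$

For even $m$ and $3^m\le t<3^{m+2}$, this increment is at most $\min\{t-3^m,\,2\cdot3^m\}\le 2t/3$. Equality holds at $s=3^m$, $t=3^{m+1}$. By Theorem 5.1, $h(A_\sigma)=2/3$.

The bound (1.2) equals $2$ here. The right side of (1.1) equals $0$, both when $\mathfrak h_i$ is read as $\overline{\mathfrak h}_i$ and when it is computed, as in [10], from the numbers $\limsup\tau_j(t)/t$, which are both $3/4$. There are only $O(\log T)$ switches up to time $T$, so (1.1) fails in its stated generality.

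**Example 5.2.** Keep this signal, but take $A_1=\operatorname{diag}(-3,0)$ and $A_2=\operatorname{diag}(1,0)$. Every signal with the same asymptotic times of activation has entropy $H_0=0$. Thus $H(\sigma)=0$, while $H_\triangle(\sigma)=2/3$.

Now add a third mode $A_3=e_1e_2^\top$, which $\sigma$ never uses. The entropy remains $0$. With $\xi=(1,0,0)$, the $P_\mu$ are coordinate projections. Since $\hat A_3e_2=e_1$ and $\iota_1e_1=1$, the sequence $(0,a_1,0)$ is a chain, and so $H(\sigma)=2/3$. Equality in Theorem 4.1(a) can therefore fail for an individual signal. By Theorem 4.1(b), insertions of arbitrarily small total length raise this entropy from $0$ to $2/3$.

### 5.2 Prescribed Average Exponents

Put

$$\Delta_i:=\overline{\mathfrak h}_i-\underline{\mathfrak h}_i,\qquad\gamma_m:=\overline{\mathfrak h}_m+\Delta_1+\dots+\Delta_{m-1}.$$

**Theorem 5.2.** *If $A_1,\dots,A_k$ generate a solvable Lie algebra, then every signal satisfies*

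$$h(A_\sigma)\le\gamma_1^++\dots+\gamma_n^+.$$

*For any prescribed real numbers $\underline{\mathfrak h}_i\le\overline{\mathfrak h}_i$, the right side is the supremum of the entropies of systems with these exponents. It is approached by systems with two real bidiagonal modes and $O(\log T)$ switches on $[0,T]$.*

*Proof.* For a pattern in $[0,T]$, let $R_i=\sum_lt_{i,l}$, with $R_{n+1}=0$. The number $y_i=R_i-R_{i+1}$ is the total length of the nonoverlapping intervals $[t_{i+1,l},t_{i,l}]$, so $0\le y_i\le T$. Since $R_{i+1}=\sum_{m>i}y_m$, we have the identity

$$\sum_i\big(\overline{\mathfrak h}_iR_i-\underline{\mathfrak h}_iR_{i+1}\big)=\sum_i\Big(\overline{\mathfrak h}_iy_i+\Delta_i\sum_{m>i}y_m\Big)=\sum_m\gamma_my_m.\tag{5.3}$$

Uniformly for $t\in[0,T]$,

$$\underline{\mathfrak h}_it-o(T)\le\eta_i(t)\le\overline{\mathfrak h}_it+o(T).$$

Using this in the right side of (5.1) and applying (5.3), we obtain $G(T)\le T\sum_m\gamma_m^++o(T)$. Theorem 5.1(a) gives the upper bound.

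To prove optimality, fix $q>1$ and put $\lambda=(q+1)/(q-1)$. Let $\sigma=2$ on $[q^m,q^{m+1})$ for even $m\ge0$, and let $\sigma=1$ elsewhere. The function $U=\lambda(\tau_1-\tau_2)$ satisfies

$$U(q^m)=(-1)^mq^m+\lambda-1.$$

It is linear between these times, so $|U(t)|\le t+O(1)$. Take two bidiagonal matrices with superdiagonal entries $1$ and diagonal entries

$$a_i^j=\tfrac12(\overline{\mathfrak h}_i+\underline{\mathfrak h}_i)+\tfrac12(-1)^{i+j+1}\lambda\Delta_i,\qquad j=1,2.$$

Then

$$\eta_i(t)=\tfrac12(\overline{\mathfrak h}_i+\underline{\mathfrak h}_i)\,t+\tfrac12(-1)^i\Delta_iU(t),$$

which has the prescribed upper and lower exponents. Up to a bounded error, $\eta_i(q^m)$ equals $\overline{\mathfrak h}_iq^m$ when $m-i$ is even, and $\underline{\mathfrak h}_iq^m$ when $m-i$ is odd.

Let $I=\{m:\gamma_m>0\}$, and let $T=q^{2p}$ with $p$ a large integer. Define

$$t_{i,l}=\begin{cases}q^{2p-i-2l},&l\le n_i(I),\\0,&l>n_i(I).\end{cases}$$

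This is a pattern, because $n_{i+1}(I)\le n_i(I)\le n_{i+1}(I)+1$. The exponents in row $i$ have the parity of $i$. By (5.1), the value of the pattern is therefore the left side of (5.3), up to an error bounded in $p$. Furthermore,

$$q^{-2n-1}n_i(I)T\le R_i\le n_i(I)T.$$

Substituting $n_i(I)T$ for $R_i$ in (5.3) gives $T\sum_{m\in I}\gamma_m$. Letting $p\to\infty$ and using Theorem 5.1(b), we conclude that

$$h(A_\sigma)=H_\triangle(\sigma)\ge\sum_m\gamma_m^+-C\big(1-q^{-2n-1}\big),$$

where $C$ depends only on $n$ and the prescribed exponents. Now let $q\to1$. ∎

If the averages $\eta_i(t)/t$ converge to limits $\mathfrak h_i$, then Theorem 5.2 and Proposition 4.1 give $h(A_\sigma)=\sum_i\mathfrak h_i^+$, in agreement with the formula for regular systems [12]. If instead $\underline{\mathfrak h}_i\ge0$ for all $i<n$, then $\Delta_i\le\overline{\mathfrak h}_i$ for these $i$. In that case Theorem 5.2 implies (1.1), with $\mathfrak h_i=\overline{\mathfrak h}_i$ and without any condition on the number of switches. The gaps $\Delta_i$ also appear in classical estimates of the irregularity of triangular systems [2].
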